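# THE EXACT DELAY TOLERANCE OF THE MULTI-SECANT METHOD WITH STALE COLUMN BLOCKS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Coleman and Li [4] proved local q-superlinear convergence of the multi-secant method for a system

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1}$$

whose Jacobian $J$ is Lipschitz continuous and nonsingular at the root $x^*$. The method is meant for a message-passing machine with $p\le n$ nodes, each of which updates its own columns of the Jacobian approximation $B$. Their theorem requires every linear solve to use the newest columns of every node. In this note we determine how old the columns may be.

We first recall the update. Node $j$, $j=1:p$, owns the columns with indices in $I(j)$. As in [4], the sizes of these sets differ by at most one. Notation: $M_{I(j)}$ is $M$ with the columns outside $I(j)$ set to zero, and $d_k^j$ is the step $s_k$ with the components outside $I(j)$ set to zero. The points at which $F$ is evaluated form a path from $x_k$ to $x_k+s_k$ whose edges are the $d_k^j$, taken in a fixed order. If edge $j$ begins at $z_k^j$, put $y_k^j=F(z_k^j+d_k^j)-F(z_k^j)$. Then

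$$B_{k+1}=B_k+\sum_{j:\,d_k^j\ne0}\frac{(y_k^j-B_kd_k^j)(d_k^j)^T}{\|d_k^j\|^2}. \tag{2}$$

For $p=1$ this is Broyden's update.

We keep (2), and we keep all function values current. The only change, shown in Figure 1, is that the linear solve may use an earlier copy of each block.

> Choose $x_0$ and $B_0$;
>
> For $k=0,1,\dots$
>
> - Assemble $\hat B_k=\sum_j (B_{a_j(k)})_{I(j)}$, where $0\le a_j(k)\le k$;
> - Set $s_k=-\hat B_k^{-1}F(x_k)$ and $x_{k+1}=x_k+s_k$;
> - Compute $B_{k+1}$ from (2).

FIG. 1. *Multi-secant algorithm with stale blocks*

The delays are limited by a nondecreasing sequence of positive integers $\tau_k$:

$$k-a_j(k)<\tau_k,\qquad j=1:p. \tag{3}$$

Thus $\tau_k\equiv1$ is the method of [4]. Let $2\le p\le n-2$, and consider all runs that satisfy the local assumptions of Section 2 and obey (3) for large $k$. We prove the following.

- Every run is q-superlinear if and only if $\tau_k$ is bounded.
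- Some run is merely linear, in the sense that $\liminf\|x_k-x^*\|^{1/k}>0$, if and only if $\sum\tau_k^{-2}<\infty$. Such a run then exists for $F(x)=x$, with initial data arbitrarily close to exact.
- For $\tau_k=\lceil (k+1)^\alpha\rceil$, $\alpha\ge0$, every run is r-superlinear if and only if $\alpha\le1/2$.

For a large constant bound $\tau$, the linear phase can last on the order of $\tau^2$ steps, already for $n=4$ and $p=2$, and this order is sharp. Both the $\tau^2$ and the exponent $1/2$ come from splitting the columns among nodes. With one node, a linear system is solved within $n(\tau+1)$ steps, and delays $o(k)$ preserve r-superlinear convergence on nonlinear systems.

**2. Local Convergence with Stale Blocks.** This section contains the positive results.

The delay model is the usual one for asynchronous iterations. Bounded delays go back to Chazan and Miranker [3], and unbounded delays to Baudet [1]. Their theorems treat a fixed contracting map and do not address superlinear convergence of secant updates. Soori et al. [10] prove local superlinear convergence of an asynchronous BFGS method, in which a worker holds one term of a sum rather than a block of columns. Without delays, bounds of the form $(C/\sqrt k)^k$ for Broyden's method are given in [2] for linear systems and in [7] for nonlinear ones. We use their device of summing squared updates. We know of no earlier sharp condition on the delays for the multi-secant method.

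**Assumptions:** $F$ is continuously differentiable on an open convex set $D$ that contains the closed ball of radius $2\|x_0-x^*\|$ about a root $x^*$, and $J(x^*)$ is nonsingular. Multiplying $F$ and $B_0$ by $J(x^*)^{-1}$ does not change the iterates, so we normalize $J(x^*)=I$. As in [4], we require

$$\|J(x)_{I(j)}-J(y)_{I(j)}\|_F\le\gamma_j\|x-y\|,\qquad x,y\in D,$$

and put $\gamma^2=\sum_j\gamma_j^2$. The initial data satisfy

$$\Delta:=\big(\|B_0-I\|_F^2+3\gamma^2\|x_0-x^*\|^2\big)^{1/2}\le1/10. \tag{4}$$

Notation: unmarked norms are 2-norms, $e_k=x_k-x^*$, $E_k=B_k-I$, and $r_k=\|e_{k+1}\|/\|e_k\|$, with $r_k=0$ if $e_k=0$.

The first lemma bounds each error ratio by the updates that the linear solve has not yet seen.

LEMMA 1. *Under the assumptions above and (3), the iteration is well defined and $r_k\le3\Delta/2$ for all $k$. Moreover, there are numbers $b_i\ge0$ with*

$$\sum_{i\ge0}b_i^2\le16\Delta^2,\qquad r_k\le\sum_{i\ge0,\ k-\tau_k<i\le k}b_i. \tag{5}$$

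*Proof.* Let $P_k$ be the orthogonal projector onto the span of $d_k^1,\dots,d_k^p$, and let

$$H_k=\sum_j\int_0^1\big(J(z_k^j+td_k^j)-I\big)_{I(j)}\,dt .$$

As in [4, (12)], the update can be written

$$E_{k+1}=E_k(I-P_k)+H_kP_k. \tag{6}$$

Since $P_k$ is block diagonal,

$$\|(E_{k+1})_{I(j)}\|_F^2=\|(E_k)_{I(j)}\|_F^2-\|(E_kP_k)_{I(j)}\|_F^2+\|(H_kP_k)_{I(j)}\|_F^2. \tag{7}$$

Suppose that $r_i\le1/2$ for $i<k$. A point $z$ on the $i$th path has $\|z-x^*\|^2\le\|e_i\|^2+\|e_{i+1}\|^2$. Hence

$$\|H_i\|_F\le\sqrt2\,\gamma\|e_i\|,\qquad \sum_{i<k}\|H_i\|_F^2\le3\gamma^2\|e_0\|^2 .$$

Applying (7) to each block separately gives $\|\hat B_k-I\|_F\le\Delta$, so $\hat B_k$ is nonsingular. Write $F(x_k)=e_k+R_k$, where $\|R_k\|\le\gamma\|e_k\|^2/2\le0.3\Delta\|e_k\|$. Then $\|s_k\|\le1.2\|e_k\|$ and

$$e_{k+1}=-(\hat B_k-I)s_k-R_k. \tag{8}$$

Thus $r_k\le3\Delta/2<1/2$, which completes the induction.

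Summing (7) gives $\sum_k\|E_kP_k\|_F^2\le\Delta^2$. Because $B_{k+1}-B_k=(H_k-E_k)P_k$, it follows that $\sum_k\|B_{k+1}-B_k\|_F^2\le4\Delta^2$. Set

$$b_k=1.2\,\big(\|B_{k+1}-B_k\|_F+2\gamma\|e_k\|\big).$$

The $\ell^2$ norm of this sequence is at most $1.2(2\Delta+4\Delta/3)=4\Delta$.

Finally, $P_ks_k=s_k$, so (6) gives

$$(\hat B_k-I)s_k=(\hat B_k-B_{k+1})s_k+H_ks_k .$$

By (3), $B_{k+1}-\hat B_k$ is the sum over $k-\tau_k<i\le k$, $i\ge0$, of the matrices $B_{i+1}-B_i$ with some columns set to zero. Substitution in (8) yields (5). ∎

THEOREM 2. *Under the assumptions above and (3),*

$$\sum_{k\ge0}\Big(\frac{r_k}{\tau_k}\Big)^2\le41\Delta^2,\qquad\text{and hence}\qquad \|e_k\|\le\Big(\frac{7\Delta\tau_k}{\sqrt k}\Big)^k\|e_0\|\quad(k\ge1). \tag{9}$$

*The following conclusions need (3) only for large $k$.*

*(a) If $\tau_k$ is bounded, then $r_k\to0$.*

*(b) If $\tau_k=O(\sqrt k)$, then $\|e_k\|^{1/k}\to0$.*

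*(c) If $\sum\tau_k^{-2}=\infty$, then $\liminf\|e_k\|^{1/k}=0$.*

*Proof.* Each set $K_m=\{k:2^m\le\tau_k<2^{m+1}\}$ is an interval of integers. Its first $2^{m+1}$ members contribute at most $2^{1-m}(3\Delta/2)^2$ to the sum. Over all $m\ge0$ these contributions total at most $9\Delta^2$.

For every other $k\in K_m$, the window $k-\tau_k<i\le k$ lies in $K_m$, and (5) gives

$$(r_k/\tau_k)^2\le2^{-m}\sum_{k-\tau_k<i\le k}b_i^2 .$$

An index $i\in K_m$ belongs to at most $2^{m+1}$ of these windows. The remaining terms therefore total at most $2\sum b_i^2\le32\Delta^2$. This proves the first inequality in (9). The second follows from the arithmetic-geometric mean inequality.

If (3) holds only for large $k$, replace $\tau_k$ by $\max\{\tau_k,T\}$ for a suitable $T$. This preserves the hypotheses of (a)–(c).

Part (a) is now immediate. In (b) we have $\sum r_k^2/(k+1)<\infty$, so $k^{-1}\sum_{i<k}r_i^2\to0$ by Kronecker's lemma. The geometric means of the $r_i$ then tend to zero too.

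For (c), suppose that $\|e_k\|\ge q^k\|e_0\|>0$ for all large $k$, where $0<q<1$. Since $r_i\le1$, at least half of $r_0,\dots,r_{k-1}$ are then at least $q^2$. For large $m$, the $m$th index with this property is therefore at most $2m$. By (9) and monotonicity, $\sum_m\tau_{2m}^{-2}<\infty$, and so $\sum_k\tau_k^{-2}<\infty$. ∎

**3. Loss of Superlinear Convergence.** We now show that the conditions in (a) and (c) cannot be weakened. In both examples every $a_j(k)$ is nondecreasing in $k$, so each node's copies are used in the order in which they were produced. Only two nodes are active, and we call them nodes 1 and 2. In the coordinates not displayed, $F$ and $B_0$ are the identity and $x_0$ is zero; these coordinates stay zero.

The first example prescribes the iterates and then interpolates a smooth function. This is a familiar way to build quasi-Newton examples; see for instance [8].

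THEOREM 3. *Let $2\le p\le n-1$ and $0<\delta\le1/10$, and let $\tau_k$ be nondecreasing and unbounded. There are a $C^\infty$ map $F$ and a run, satisfying the assumptions with $\Delta\le\delta$ and obeying (3), for which $\limsup r_k>0$.*

*Proof.* Use variables $(v,t)\in R^2\times R$, with $v$ on node 1 and $t$ on node 2.

Choose disjoint intervals $S_m$, $m\ge1$, of $m^2$ consecutive indices, such that $S_m$ ends at an odd index and $\tau_k\ge m^2$ on $S_m$. For $k\in S_m$ put $a_1(k)=\min S_m$ and $\theta_k=m^{-2}$. For all other $k$ put $a_1(k)=k$ and $\theta_k=1/(k+1)$. The other nodes have no delay.

Let $q_{-1}\in R^2$ be a unit vector, and obtain $q_k$ by turning $q_{k-1}$ counterclockwise through $\theta_k$. Take $w_0\perp q_{-1}$ of length $\delta/2$, and put $w_{k+1}=(I-q_kq_k^T)w_k$. Then $\|w_{k+1}\|=\|w_k\|\cos\theta_k$. Since $\sum\theta_k^2<\infty$, these norms decrease to some $\rho>0$. The numbers $\omega_k=w_{a_1(k)}^Tq_k$ satisfy $0<|\omega_k|\le1/10$, and

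$$|\omega_k|\ge\rho\sin1\qquad\text{for }k=\max S_m. \tag{10}$$

Given $0<t_0\le1/10$, define

$$\lambda_k=\begin{cases}|t_k|^{k/2+2}&k\text{ even}\\ |t_k|&k\text{ odd,}\end{cases}\qquad t_{k+1}=-\omega_k\lambda_k,\qquad d_k=\lambda_kq_k,\qquad v_k=-\sum_{i\ge k}d_i .$$

For all $k$ we have

$$0<\lambda_{k+1}\le|t_{k+1}|\le\lambda_k/10\le|t_k|/10,\qquad \lambda_{k+1}\le|t_k|^{k/2+2}.$$

Put $h_k=t_{k+1}-t_k$, so that $0.9|t_k|\le|h_k|\le1.1|t_k|$ and $|h_{k+1}/h_k|\le1/8$. Set

$$\xi_k=\sum_{i\ge k}\frac{d_{i+1}}{h_i}\prod_{l=k}^{i-1}\Big(1+\frac{h_{l+1}}{h_l}\Big),\qquad g_k=-v_{k+1}-h_k\xi_k .$$

Comparison with a geometric series gives $\|\xi_k\|\le2|t_k|^{k/2+1}$ and $\|g_k\|\le4|t_k|^{k/2+2}$. Also $h_k\xi_k=(h_k+h_{k+1})\xi_{k+1}+d_{k+1}$, and therefore

$$g_{k+1}-g_k=h_k\xi_{k+1}. \tag{11}$$

Fix a smooth function $\chi$ supported in $(1/2,3/2)$ with $\chi(1)=1$, and let $g(t)=\sum_kg_k\chi(t/t_k)$. The terms have disjoint supports, and the $l$th derivative of the $k$th term is $O(|t_k|^{k/2+2-l})$. Hence $g$ is $C^\infty$, all its derivatives vanish at $0$, and $g''$ has a bound independent of $t_0$. Put $F(v,t)=(v+g(t),\,t)$. We claim that

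$$x_k=(v_k,t_k),\qquad B_k=\begin{pmatrix}I&\xi_k\\ w_k^T&1\end{pmatrix}$$

is a run. For small $t_0$ we have $\Delta\le\delta$, so the linear systems are nonsingular by Lemma 1. The steps are correct because

$$\hat B_k(d_k,h_k)=(d_k+h_k\xi_k,\ \omega_k\lambda_k+h_k)=(-v_k-g_k,\,-t_k)=-F(x_k).$$

Node 1 sees the difference $(d_k,0)$ and replaces $w_k$ by $w_{k+1}$. Node 2 sees $(g_{k+1}-g_k,h_k)$ and, by (11), replaces $\xi_k$ by $\xi_{k+1}$. This proves the claim.

For odd $k$ we have $\|x_k\|\le3|t_k|$ and $\|x_{k+1}\|\ge|\omega_k||t_k|$. By (10), $r_k\ge(\rho\sin1)/3$ infinitely often. ∎

The second example must keep *every* ratio away from zero. It rests on the well-known fact that many small projections can turn a vector with almost no loss of length, which is used, for instance, in [6]. Here $F$ is linear and the projections cannot be prescribed. We arrange for stale blocks to turn the steps slowly, in such a way that the turning produces the stale blocks needed later.

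Fix $0<\delta\le1/10$ and put $\eta=\delta/20$. Let $F(x)=x$ on $R^2\times R^2$, with one factor on each active node. Consider

$$x_k=\begin{pmatrix}c_k\\c_k\end{pmatrix},\qquad B_k=I+\begin{pmatrix}W_k\\W_k\end{pmatrix},\qquad W_k=\begin{pmatrix}(w_k^1)^T&0\\0&(w_k^2)^T\end{pmatrix},$$

where $c_k,w_k^1,w_k^2\in R^2$. Let $M_k$ be the $2\times2$ matrix with rows $(w^1_{a_1(k)})^T$ and $(w^2_{a_2(k)})^T$. The step is $s_k=(\sigma_k,\sigma_k)$, where $(I+M_k)\sigma_k=-c_k$. The update projects both $w_k^j$ onto the line orthogonal to $\sigma_k$. Thus the displayed form is preserved, and

$$c_{k+1}=M_k(I+M_k)^{-1}c_k,\qquad \sigma_k=(I+M_k)^{-1}M_{k-1}\sigma_{k-1}. \tag{12}$$

Write $u(\beta)=(\cos\beta,\sin\beta)^T$ and $u^\perp(\beta)=(\sin\beta,-\cos\beta)^T$. For a small number $A_0>0$, choose

$$w_0^1=\tfrac\delta2\,u\big(-\tfrac{A_0}2\big),\qquad w_0^2=\tfrac\delta2\,u\big(\tfrac\pi2-\tfrac{A_0}2\big), \tag{13}$$

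so that $\Delta=\|B_0-I\|_F=\delta$. Choose $c_0$, of any positive length, so that $\sigma_0$ has the direction $u^\perp(\pi/4-A_0/2)$.

Let $u^\perp(\beta_{k+1})$ be the direction of $\sigma_k$, and let $\theta_k=\beta_{k+1}-\beta_k\in(-\pi,\pi]$. The first projection sends $w_0^1$ and $w_0^2$ to the same vector. Hence, for $k\ge1$,

$$w_k^1=w_k^2=\rho_ku(\beta_k),\qquad \rho_1=\frac{\delta}{2\sqrt2},\qquad \rho_{k+1}=\rho_k\cos\theta_k. \tag{14}$$

All the $\theta_k$ in our run will be small, so the $\rho_k$ are positive and nonincreasing.

Call $M_k$ *$A$-close* if $M_k=\mu_k(I+G_k)$ with $\delta/4\le\mu_k\le\delta/2$ and $\|G_k\|_F\le8A$. In that case put $\Omega_k(\beta)=u(\beta)^TG_ku^\perp(\beta)$. Suppose that $A$ is small and that $M_{k-1}$ and $M_k$ are $2A$-close. Then $(I+M_k)^{-1}M_{k-1}$ is a positive multiple of

$$I+G_{k-1}-\frac{\mu_k}{1+\mu_k}G_k+O(A^2).$$

Since $u$ is the derivative of $u^\perp$, (12) gives

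$$\theta_k=\Omega_{k-1}(\beta_k)-\frac{\mu_k}{1+\mu_k}\Omega_k(\beta_k)+O(A^2). \tag{15}$$

In particular,

$$\theta_k=\frac{\Omega_k(\beta_k)}{1+\mu_k}+O(A^2)\qquad\text{if }M_k=M_{k-1}. \tag{16}$$

From here to the end of the section, the constants in $O(\cdot)$ are absolute.

We shall drive $\beta_k$ back and forth across $[0,\pi/2]$. An *ascending driver of size $A$* is a triple of indices $1\le i_0\le i_1\le i_2$ such that, with angles taken modulo $2\pi$,

$$-\beta_{i_0}\in[\tfrac A2,3A],\qquad \tfrac\pi2-\beta_{i_1}\in[\tfrac A2,3A],\qquad \tfrac\pi2-\beta_{i_2}\in[\eta A,A],\qquad \ln\frac{\rho_{i_0}}{\rho_{i_2}}\le6A. \tag{17}$$

It defines an *ascending sweep* from an index $m\ge i_2$ as follows.

- Put $a_1(k)=i_0$ throughout.
- Put $a_2(k)=i_1$ before the first $k\ge m$ with $\beta_k\ge\pi/2-20A$, and $a_2(k)=i_2$ from that index on.
- Stop at the first $m'>m$ with $\beta_{m'}\ge\pi/2+A$. The sweep consists of the steps $m\le k<m'$.

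Exchanging the two coordinates and the two nodes preserves (12) and (14), and replaces $\beta$ by $\pi/2-\beta$. *Descending* drivers and sweeps are defined by this symmetry, and the next lemma applies to them as well.

LEMMA 4. *There is $A_*(\delta)>0$ with the following property. Let an ascending sweep with a driver of size $A\le A_*(\delta)$ start at $m$. Suppose that $\rho_m\ge\delta/4$, that $\beta_m\in[-3A,0]$, and that $M_{m-1}$ is $A/(1-\eta)$-close. Then:*

*(i) $1/(5A)\le m'-m\le6/A$, and every matrix $M_k$ of the sweep is $A$-close;*

*(ii) $\beta_{m'}-\pi/2\in[A,2A]$ and $\ln(\rho_m/\rho_{m'})\le6A$;*

*(iii) there are $m<i_1'\le i_2'<m'$ with $\pi/2-\beta_{i_1'}\in[A,2A]$ and $\pi/2-\beta_{i_2'}\in[\eta A,(1-2\eta)A]$.*

*Proof.* Let $i=a_2(k)$, $\mu_k=\rho_i$ and $\kappa=\ln(\rho_{i_0}/\rho_i)$. Let $\alpha_1=-\beta_{i_0}$ and $\alpha_2=\pi/2-\beta_i$, reduced as in (17). Since $i_0\le i\le i_2\le m$, we have $0\le\kappa\le6A$ and $\delta/4\le\mu_k\le\delta/2$. By (14),

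$$G_k=\begin{pmatrix}\kappa&-\alpha_1\\ \alpha_2&0\end{pmatrix}+O(A^2),\qquad \Omega_k(\beta)=\alpha_1\cos^2\beta+\alpha_2\sin^2\beta+\kappa\sin\beta\cos\beta+O(A^2). \tag{18}$$

Thus $\|G_k\|_F\le\sqrt{54}\,A+O(A^2)\le8A$, and $M_k$ is $A$-close.

The matrix changes at two steps only: at $k=m$, and when node 2 switches from $i_1$ to $i_2$. At these steps (15) gives $|\theta_k|\le9A$. Call the other steps *regular*.

After the first step, $\beta\ge-12A$. On $[-12A,\pi/2]$ we have $-O(A^2)\le\kappa\sin\beta\cos\beta\le3A$. Hence (16) and (18) show, by induction, that the regular steps before the switch satisfy

$$A/3\le\theta_k\le7A. \tag{19}$$

At the switching index we therefore have $\pi/2-\beta_k\in[13A,20A]$. One step later, $\pi/2-\beta\in[4A,29A]$.

As long as $|\beta_k-\pi/2|\le29A$, the following steps satisfy $\theta_k=\alpha_2/(1+\mu_k)+O(A^2)$, now with $\alpha_2\in[\eta A,A]$. Since $\mu_k\ge5\eta$, we have $1/(1+\mu_k)\le1-4\eta$. If $A$ is small enough relative to $\eta$, it follows that

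$$\eta A/2\le\theta_k\le(1-3\eta)A \tag{20}$$

until the sweep ends.

There are at most $(\pi/2+O(A))\cdot3/A$ steps of type (19), and $O(1/\eta)$ steps of type (20). Conversely, the sweep covers an angle of at least $\pi/2$, and regular steps are at most $7A$. For small $A$ these facts prove (i).

The bound on $\beta_{m'}$ follows from (20). So does (iii), if $i_1'$ and $i_2'$ are the last indices of the sweep with $\beta\le\pi/2-A$ and $\beta\le\pi/2-\eta A$, respectively.

Finally, the regular $\theta_k$ are positive and sum to at most $1.6$. Since $-\ln\cos\theta\le0.51\,\theta^2$ for small $\theta$, (14) gives

$$\ln(\rho_m/\rho_{m'})\le0.51\,\big(7A\cdot1.6+2(9A)^2\big)\le6A.\qquad∎$$

THEOREM 5. *Let $2\le p\le n-2$ and $0<\delta\le1/10$. There is $T(\delta)$ with the following property. Let $N\le\infty$, and let $\tau_k$ be nondecreasing with*

$$\tau_0\ge T(\delta),\qquad\sum_{k<N}\tau_k^{-2}\le10^{-6}. \tag{21}$$

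*Then $F(x)=x$ has a run obeying (3), with $\|B_0-I\|_F=\delta$ and any prescribed $\|x_0\|>0$, such that*

$$r_k\ge\delta/5\qquad\text{for all }k<N.$$

*If $N=\infty$, the ratios $r_k$ converge to a positive limit.*

*Proof.* Two nodes own at least two columns each, so the preceding construction is available. Put $A_0=A_1=A_2=60/\tau_0$. By the choice of $T(\delta)$, this number is as small as we need.

*The start.* Use the data (13) and keep $a_1(k)=a_2(k)=0$. The matrix $M_k$ is $\delta/2$ times the rotation through $A_0/2$. It is $A_0$-close, and (16) gives $A_0/3\le\theta_k\le A_0/2$. Let $k_1$ be the first index with $\beta_{k_1}\ge9\pi/2+A_0$. The angle covered is $17\pi/4+O(A_0)$, so

$$k_1\le41/A_0,\qquad\ln(\rho_1/\rho_{k_1})\le6A_0 .$$

Every closed interval of length $A_0/2$ in $[\beta_1,\beta_{k_1}]$ contains some $\beta_k$. With $U=[A_0/2,A_0]$ we can therefore select two drivers of size $A_0$, each with $i_1=i_2$:

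- a descending driver with $\beta_{i_0}\in\pi/2+U$ and $\beta_{i_1}\in2\pi+U$;
- an ascending driver with $\beta_{i_0}\in4\pi-U$ and $\beta_{i_1}\in9\pi/2-U$.

Now subtract $4\pi$ from all angles, so that $\beta_{k_1}-\pi/2\in[A_0,2A_0]$.

*The sweeps.* Sweep $l\ge1$ runs from $k_l$ to $k_{l+1}$ with a driver of size $A_l$. It descends for odd $l$ and ascends for even $l$. Sweeps 1 and 2 use the two drivers just selected. For $l\ge3$ put

$$A_l=\max\{(1-\eta)A_{l-1},\ 60/\tau_{k_l}\}. \tag{22}$$

For all $l\ge1$ we then have $(1-\eta)A_{l-1}\le A_l\le A_{l-1}$ and $A_l\ge60/\tau_{k_l}$.

Sweep $l+2$ uses the triple $(k_l,i_1',i_2')$, where $i_1',i_2'$ are supplied by Lemma 4 for sweep $l$. We check (17) in the ascending case. The end of sweep $l-1$ gives $-\beta_{k_l}\in[A_{l-1},2A_{l-1}]$, and Lemma 4(iii) gives $\pi/2-\beta_{i_1'}\in[A_l,2A_l]$. Both intervals lie in $[A_{l+2}/2,3A_{l+2}]$. Since $1-2\eta\le(1-\eta)^2$,

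$$\pi/2-\beta_{i_2'}\in[\eta A_l,(1-2\eta)A_l]\subset[\eta A_{l+2},A_{l+2}].$$

For the last condition in (17), use the final estimate in the proof of Lemma 4. It bounds the logarithmic loss in sweep $l$ by $5.712A_l+O(A_l^2)\le5.8A_l$. As $\eta\le1/200$, this is at most $6(1-\eta)^2A_l\le6A_{l+2}$.

*The loss of length.* To apply Lemma 4 to a sweep $L$ with $k_L<N$, it remains to check that $\rho_{k_L}\ge\delta/4$. By induction,

$$\ln(\rho_1/\rho_{k_L})\le6\sum_{0\le l<L}A_l .$$

If the first term in (22) is the maximum, then $A_l\le(A_{l-1}-A_l)/\eta$. These $A_l$ sum to at most $A_0/\eta$.

Otherwise $A_l=60/\tau_{k_l}$. Sweep $l-1$ has at least $1/(6A_l)$ steps, and $\tau_k\le\tau_{k_l}$ at each of them. Hence

$$A_l\le21600\sum_{k_{l-1}\le k<k_l}\tau_k^{-2}.$$

By (21), for small $A_0$,

$$6\sum_{0\le l<L}A_l\le18A_0+6A_0/\eta+0.13<\ln\sqrt2. \tag{23}$$

Thus $\rho_{k_L}\ge\rho_1/\sqrt2=\delta/4$, and the construction covers all $k<N$. If $N$ is finite, put $a_j(k)=k$ after the last sweep.

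*The delays.* During a sweep $l\ge3$, the copies in use have index at least $k_{l-2}$, so their age is at most $18/A_l$. Before sweep 3, every age is at most $k_3\le53/A_0$. In both cases (3) holds.

The copies are also used in order. After the initial copy and those selected at the start, node 1 uses the two indices supplied by sweep 1, then $k_2$, then the two supplied by sweep 3, and so on. Node 2 uses $k_1$, then the two indices supplied by sweep 2, then $k_3$, and so on.

*The ratios.* In sweep $l$, and with $l=0$ during the start, (12) gives

$$r_k=\frac{\mu_k}{1+\mu_k}\,\big(1+O(A_l)\big)\ge\delta/5 .$$

If $N=\infty$, then $A_l\to0$ by (23), and $\mu_k\to\rho_\infty=\lim\rho_k\ge\delta/4$. Therefore $r_k\to\rho_\infty/(1+\rho_\infty)$. ∎

For a constant bound $\tau\ge T(\delta)$, Theorem 5 gives $\lfloor10^{-6}\tau^2\rfloor$ consecutive ratios of at least $\delta/5$. By (9), no run with $\Delta=\delta$ has more than $1025\,\tau^2$ such ratios. For large constant $\tau$, the first inequality in (9) is therefore sharp up to an absolute factor.

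COROLLARY 6. *Let $2\le p\le n-2$ and $0<\delta\le1/10$, and let $\tau_k$ be nondecreasing. Consider all runs that satisfy the assumptions with $\Delta\le\delta$ and obey (3) for large $k$.*

*(a) All of them converge q-superlinearly if and only if $\tau_k$ is bounded.*

*(b) All of them satisfy $\liminf\|e_k\|^{1/k}=0$ if and only if $\sum\tau_k^{-2}=\infty$.*

*(c) If $\tau_k=\lceil(k+1)^\alpha\rceil$ with $\alpha\ge0$, all of them converge r-superlinearly if and only if $\alpha\le1/2$.*

*Proof.* Sufficiency in each case is Theorem 2, and necessity in (a) is Theorem 3. Suppose that $\sum\tau_k^{-2}<\infty$. For large $T$, the sequence $\max\{\tau_k,T\}$ satisfies (21) with $N=\infty$, by dominated convergence. It equals $\tau_k$ for large $k$. Theorem 5 then gives a run for which $\|e_k\|^{1/k}$ has a positive limit. This proves necessity in (b) and (c). ∎

**4. Convergence on a Single Node.** We finish by showing that Broyden's method has no threshold at $\sqrt k$. For $\tau=1$, the bound in part (a) below is Gay's $2n$-step theorem [5]. The use of subspaces of decreasing dimension follows O'Leary [9].

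THEOREM 7. *Let $p=1$, and let the assumptions and (3) hold.*

*(a) If $F$ is affine and $a_1(k)\to\infty$, the root is reached in finitely many steps. If $F$ is affine and $\tau_k\equiv\tau$, at most $n(\tau+1)$ steps are needed.*

*(b) If $\tau_k=o(k)$, then $\|e_k\|^{1/k}\to0$.*

*Proof.* (a) Suppose that $e_m\ne0$ and that a subspace $V$ contains $e_k$ for all $k\ge m$. For these $k$ we have $s_k\in V$, so $(I-P_k)V\subset V$. By (6), $E_iV\subset V':=E_{m+1}V$ for all $i>m$. Also $\dim V'<\dim V$, because $E_{m+1}s_m=0$ and $s_m\ne0$.

By (8), $e_{k+1}\in V'$ whenever $a_1(k)>m$. Thus $V'$ contains all sufficiently late errors. When $\tau_k\equiv\tau$, it contains those with index at least $m+\tau+1$. Start from $V=R^n$ and repeat at most $n$ times.

(b) We may assume that no $e_k$ is zero. For large $m$ put $m_i=m+i(\tau_{2m}+1)$ and $K=m_n$. Then $K=m+o(m)\le2m$. Let $r=\min_{m\le k<K}r_k$. We claim that there are a constant $C\ge3$, depending only on $\gamma$, and subspaces $V_i$ of dimension at most $n-i$, $i=0:n$, such that

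$$\operatorname{dist}(e_k,V_i)\le\zeta_i\|e_k\|\quad(m_i\le k\le K),\qquad \zeta_i=(Cm/r)^i\|e_m\|. \tag{24}$$

Take $V_0=R^n$, and suppose that (24) holds for some $i<n$. If $\zeta_i\ge1/3$, then $\zeta_{i+1}\ge1$ and we can take $V_{i+1}=\{0\}$.

Otherwise, for $m_i\le k<K$, let $s_k'$ be the orthogonal projection of $s_k$ onto $V_i$. Since $r_k\le1/2$, we have $\|s_k-s_k'\|\le3\zeta_i\|s_k\|$. Hence $s_k'\ne0$, and the orthogonal projector $P_k'$ onto its span satisfies $\|P_k-P_k'\|\le3\zeta_i$.

Define $E'_{m_i}=E_{m_i}$ and $E'_{k+1}=E'_k(I-P'_k)$. By (6),

$$E_{k+1}-E'_{k+1}=(E_k-E'_k)(I-P'_k)+E_k(P'_k-P_k)+H_kP_k .$$

As $\|e_m\|\le\zeta_i$, this gives $\|E_k-E_k'\|=O(m\zeta_i)$ for $m_i\le k\le K$.

As in (a), the subspace $V_{i+1}=E'_{m_i+1}V_i$ has smaller dimension than $V_i$ and contains $E'_aV_i$ for $m_i<a\le K$. If $m_{i+1}-1\le k<K$, then $a_1(k)>m_i$. By (8), $e_{k+1}$ is then within $O(m\zeta_i)\|e_k\|$ of $-E'_{a_1(k)}s_k'\in V_{i+1}$. Since $\|e_k\|\le\|e_{k+1}\|/r$, this proves (24) for $i+1$.

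Now $V_n=\{0\}$, so $\zeta_n\ge1$. Hence $r\le Cm\|e_m\|^{1/n}$ and

$$\|e_K\|\le Cm\,\|e_m\|^{1+1/n}.$$

Let $q=\limsup\|e_k\|^{1/k}$, which is at most $1/2$. Fix $\vartheta<1$ with $\vartheta(1+1/n)>1$. For large $k$, the choice $m=\lfloor\vartheta k\rfloor$ gives $K\le k$, so $\|e_k\|\le\|e_K\|$. Therefore $q\le q^{\vartheta(1+1/n)}$, and $q=0$. ∎

**Note:** The range $2\le p\le n-2$ is the largest in which a linear system can have a nonterminating local run with all $a_j(k)\to\infty$. Outside this range at most one block has more than one column. A one-column block becomes exact the first time its component of the step is nonzero, so eventually it contributes nothing to (8). The proof of Theorem 7(a) then applies to the coordinates of the remaining block.

Two questions are not settled here. If $\tau_k/\sqrt k$ is unbounded but $\sum\tau_k^{-2}=\infty$, we obtain only the lower limit in Theorem 2(c). Also, our examples give different ages to different blocks, and we make no sharpness claim for schedules in which all blocks always have the same age.
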